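\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\textup{Reg}}

\title{\LARGE \bf Online Stochastic Convex Optimization: \\ The Order of the Wasserstein Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drifting distributions in online stochastic optimization are often modeled with the Wasserstein distance of order one. A bound of higher order $p$ says more, because it discourages probability mass from jumping. We ask what this is worth when the loss is Lipschitz and jointly convex in the decision and the random parameter, as in inventory control and two-stage linear programming. With one sample per round, $T$ rounds, and a variation budget $V$, we show that the minimax dynamic regret is $\sqrt{T}+T(V/T)^{D/(3D-1)}$ up to logarithmic factors. Here, $D=n_w+1/(p-1)$ and $n_w$ is the dimension of the parameter. This improves the exponent of the classical rate $T(V/T)^{1/3}$ for every $p>1$ and in every dimension. The policy splits loss differences into layers and averages each layer over its own window. We also show that, for $n_w\geq2$, no policy that uses the samples only through their gradients can improve on the classical exponent, whatever the order.
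\end{abstract}

\section{Introduction}
This paper concerns the sequence of problems
\begin{align*}
\min_{x\in\X\subseteq\R^{n_x}}\E^{w\sim\PP_t}\{f(x,w)\},\qquad t=1,\dots,T,
\end{align*}
where the loss $f$ is known and each distribution $\PP_t$ on $\R^{n_w}$ is seen only through $m$ samples. Shames and Farokhi~\cite{shames} modeled the drift by bounding the first-order Wasserstein distance between consecutive distributions. They tracked the minimizers using gradients averaged over a window of past rounds. Their model can be posed for any order $p$ of the distance, which leads to our question: \emph{does the order change how well one can track?}

For losses that are merely convex in $x$, it does not; see Remark~\ref{rem:joint}. However, many stochastic programs are convex in the pair $(x,w)$. Examples are the newsvendor problem, facility location, and two-stage linear programs with a random right-hand side. Suppose that $f$ is jointly convex and Lipschitz, and that the order-$p$ distances between consecutive distributions sum to at most $V\leq T$. We prove that, in fixed dimensions and up to logarithmic factors, the minimax dynamic regret is
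\begin{align}\label{eq:rate}
R:=1+V+\sqrt{\frac{T}{m}}+T\left(\frac{V}{mT}\right)^{\nu},\qquad \nu:=\frac{1}{3-1/D},\qquad D:=n_w+\frac{1}{p-1}.
\end{align}
We read $D=\infty$ for $p=1$ and $D=n_w$ for $p=\infty$. Thus the order and the dimension enter through a single number. Some values of $\nu$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $n_w=1$ & $n_w=2$ & $n_w=3$\\
\midrule
$p=1$ & $1/3$ & $1/3$ & $1/3$\\
$p=2$ & $2/5$ & $3/8$ & $4/11$\\
$p=\infty$ & $1/2$ & $2/5$ & $3/8$\\
\bottomrule
\end{tabular}
\end{center}
The usual algorithms miss this gain when $n_w\geq2$. Projected gradient methods, with any windows and step sizes, cannot do better than the exponent $1/3$, and neither can time-weighted empirical risk minimization. One must use where a sample lies, and not only how its loss depends on the decision.

\section{Related Work}
Dynamic regret goes back to~\cite{zinkevich}. Tracking under distributional drift for smooth and strongly convex losses is studied in~\cite{shames,cutler,sahu}. We keep the sampling model of~\cite{shames}, but replace smoothness and strong convexity with Lipschitz continuity and joint convexity.

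The benchmark for convex losses is the rate $V^{1/3}T^{2/3}$ of Besbes, Gur, and Zeevi~\cite{besbes}, where $V$ bounds the variation of the objectives in the supremum norm. It applies to our problem for every $p$, and we know of no better bound for this class of losses. Adaptive window rules for drifting data are given in~\cite{mazzetto,huang}. The exponent $1/3$ is also optimal for the newsvendor problem under total variation drift~\cite{chen}. Wasserstein budgets appear in online resource allocation in~\cite{jiang}. The closest work that allows a general order is that of Keehan, Anderson, and Wiesemann~\cite{keehan}. They optimize observation weights for an ambiguity ball and note that, over a range of drifts, their exponents agree with those of~\cite{besbes}. Weighted risk minimization is analyzed through the movement of the minimizer, under a local curvature condition, in~\cite{brock}. Separate windows for separate data streams are used in~\cite{dorn}. Here there is one stream, and it is the loss that we split.

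Several of our tools are borrowed. Giving different sample sizes to the terms of a telescoping sum is the idea of multilevel Monte Carlo~\cite{giles}. We adapt to $V$ by intersecting confidence sets, following~\cite{lepski,goldenshluger}. The reduction from regret to testing on blocks follows~\cite{besbes}. Our hard instances are inspired by Whitney's function that is not constant on an arc of critical points~\cite{whitney}. Lemma~\ref{lem:chain} is an inequality in the spirit of Sard's theorem that limits such behavior. This inequality and the instances that match it are the main new ingredients.

\section{Wasserstein Distance}
All norms are Euclidean and $(a)_+:=\max\{a,0\}$. For distributions $\PP,\QQ$ on $\R^{n_w}$ and $p\in[1,\infty]$, define
\begin{align*}
\W_p(\PP,\QQ):=\inf\Big\{\big(\E\{\|w-w'\|^p\}\big)^{1/p}:\ w\sim\PP,\ w'\sim\QQ\Big\}.
\end{align*}
The infimum is over couplings, and the essential supremum of $\|w-w'\|$ is used when $p=\infty$. The infimum is attained, the triangle inequality holds, and $\W_p$ is nondecreasing in $p$. On the real line, $\W_p$ is the $L^p(0,1)$ distance between the quantile functions. See~\cite{santambrogio} for these facts.

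\section{Online Stochastic Optimization}
In round $t$, a possibly randomized policy selects $x_t\in\X$ using the earlier samples. It then receives $m$ samples $\{w_t^{(i)}\}_{i=1}^m$ from $\PP_t$. The distributions are fixed in advance and all samples are independent. Write
\begin{align*}
F_t(x):=\E^{\PP_t}\{f(x,w)\},\qquad \Delta_t(x):=F_t(x)-\min_{\X}F_t,\qquad \Reg_T:=\sum_{t=1}^T\E\{\Delta_t(x_t)\}.
\end{align*}
The last quantity is the expected tracking regret in the terminology of~\cite{shames}.

\begin{assumption}\label{assum:main}
The problem has the following properties:
\begin{itemize}
\item[(a)] $\X$ is a nonempty, closed, and convex subset of the unit ball;
\item[(b)] $f$ is convex on $\R^{n_x}\times\R^{n_w}$ and $|f(x,w)-f(x',w')|\leq\|x-x'\|+\|w-w'\|$;
\item[(c)] each $\PP_t$ has a finite first moment and $\sum_{t=1}^{T-1}\W_p(\PP_t,\PP_{t+1})\leq V$, where $0\leq V\leq T$.
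\end{itemize}
\end{assumption}

The unit constants only fix the scale. The distributions may drift through an unbounded region. A bound $\rho$ on each step, as in~\cite{shames}, gives (c) with $V=\rho T$.

We begin by comparing two decisions $x^-,x^+\in\X$ with midpoint $x^0$. Define the slope and the curvature of the loss between them by
\begin{align}\label{eq:gc}
g(w):=\frac{f(x^+,w)-f(x^-,w)}{2},\qquad c(w):=\frac{f(x^+,w)+f(x^-,w)}{2}-f(x^0,w).
\end{align}
Then $|g|\leq1$, $c\geq0$, and $g$ is $1$-Lipschitz. If both decisions are nearly optimal, the expectation of $c$ is small. The first lemma shows that the slope changes slowly along any chain of points of small curvature.

\begin{lemma}\label{lem:chain}
Let $w_0,\dots,w_N\in\R^{n_w}$ and $\delta_i:=\|w_i-w_{i-1}\|$. For all $\beta,\ell>0$,
\begin{align*}
g(w_N)-g(w_0)\leq 12\,\ell\beta^{1-n_w}+\sum_{i=1}^N\big[3\beta\delta_i+2(\delta_i-\ell)_++c(w_{i-1})+c(w_i)\big].
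\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

The first term does not depend on $N$. This allows us to approximate $g$ by functions that are less sensitive to drift.

\begin{lemma}\label{lem:surrogate}
Let $0<\eps\leq\gamma$. There is a Borel function $G$ with $|G-g|\leq c+24\gamma$ such that
\begin{align}\label{eq:stable}
\E\{|G(w)-G(w')|\}\leq5\eps+2\E\{c(w)\}
\end{align}
for every random pair $(w,w')$ for which the $L^p$ norm of $\|w-w'\|$ is at most $\eps(\gamma/\eps)^{1/D}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:surrogate}.
\end{proof}

We now construct the estimator. Let $\bar K:=\lceil\log_2(2mT)\rceil$. Fix a level $K\in\{1,\dots,\bar K\}$ and put $\eps:=2^{-K}$. For $0<k<K$, let $G_k$ be given by Lemma~\ref{lem:surrogate} with $\gamma=2^k\eps$. Set $G_0:=g$ and $G_K:=0$. These two functions satisfy the conclusions of the lemma for $\gamma=\eps$ and $\gamma=1$, respectively. For $0\leq k<K$, the \emph{layer} $u_k$ is $G_k-G_{k+1}$ truncated to $[-72\cdot2^k\eps,72\cdot2^k\eps]$. Since $|G_k-G_{k+1}|\leq2c+72\cdot2^k\eps$, each truncation changes the value by at most $2c$. Hence
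\begin{align}\label{eq:layers}
\Big|g-\sum_{k=0}^{K-1}u_k\Big|\leq2Kc.
\end{align}
Layer $k$ is averaged over a window of $q_k:=\lceil4^k/m\rceil$ rounds. For $t>q_{K-1}$, define
\begin{align}\label{eq:ghat}
\widehat g_t:=\sum_{k=0}^{K-1}\frac{1}{mq_k}\sum_{s=t-q_k}^{t-1}\sum_{i=1}^m u_k(w_s^{(i)}).
\end{align}

The error of $\widehat g_t$ involves a multiple of the curvature, so we apply it only on short segments. Put $\zeta:=1/(6K)$. Cut $[0,1]$ at the points $\frac12(1+\zeta)^{-j}$, $0\leq j\leq6K(K-1)$, and at their reflections about $1/2$. There are at most $12K^2$ intervals. The two end intervals have length at most $\eps$, because $(1+\zeta)^{1/\zeta}\geq2$. For $x,y\in\X$, the map $s\mapsto y+s(x-y)$ sends the left and right endpoints of each interval to a pair $(x^-,x^+)$. Let $\eta_{t,K}(x,y)$ be the sum of $2\widehat g_t$ over these pairs. This is our estimate of $F_t(x)-F_t(y)$.

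Let $\mathcal N\subseteq\X$ be a $2^{-\bar K}$-net of $\X$ with at most $(3\cdot2^{\bar K})^{n_x}$ points, listed in a fixed order. Set
\begin{align*}
L:=\ln\big(24T^2\bar K^4|\mathcal N|^2\big),\qquad \Lambda:=3000\bar K^3\sqrt L .
\end{align*}
We call round $t$ \emph{$K$-calm} if $t>q_{K-1}$ and
\begin{align}\label{eq:calm}
\sum_{s=t-q_k}^{t-1}\W_p(\PP_s,\PP_{s+1})\leq2^{k/D-K}\qquad\text{for all }0\leq k<K.
\end{align}
A $K$-calm round is also $K'$-calm for $1\leq K'\leq K$.

\begin{lemma}\label{lem:estimate}
With probability at least $1-1/T$, for all $K\leq\bar K$, all $K$-calm rounds $t$, and all $x,y\in\mathcal N$,
\begin{align*}
\big|\eta_{t,K}(x,y)-(F_t(x)-F_t(y))\big|\leq\Lambda2^{-K}+\tfrac12\big(\Delta_t(x)+\Delta_t(y)\big).
\end{align*}
\end{lemma}
\begin{proof}
The $k$-th average in~\eqref{eq:ghat} has at least $4^k$ independent terms, each bounded in absolute value by $72\cdot2^k\eps$. By Hoeffding's inequality, it is within $72\eps\sqrt{2L}$ of its mean with probability at least $1-2e^{-L}$. There are at most $12T\bar K^4|\mathcal N|^2$ averages in total. Therefore all these bounds hold with probability at least $1-1/T$.

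Let $t$ be $K$-calm and $t-q_k\leq s<t$. Couple $w\sim\PP_t$ and $w'\sim\PP_s$ optimally. By~\eqref{eq:calm}, inequality~\eqref{eq:stable} applies to both $G_k$ and $G_{k+1}$. Truncation is $1$-Lipschitz, so
\begin{align*}
|\E^{\PP_s}\{u_k\}-\E^{\PP_t}\{u_k\}|\leq10\eps+4\E^{\PP_t}\{c\}.
\end{align*}
Together with~\eqref{eq:layers}, this gives
\begin{align}\label{eq:piece}
|\widehat g_t-\E^{\PP_t}\{g\}|\leq112K\sqrt L\,\eps+6K\,\E^{\PP_t}\{c\}.
\end{align}

It remains to add up the curvatures. The function $\psi(s):=F_t(y+s(x-y))$ is convex and $2$-Lipschitz. Let $\psi''$ denote its second derivative as a measure. For the pair that corresponds to an interval $[a,b]$,
\begin{align*}
\E^{\PP_t}\{c\}=\frac{\psi(a)+\psi(b)}{2}-\psi\Big(\frac{a+b}{2}\Big)=\frac12\int_{(a,b)}\min\{s-a,b-s\}\,\psi''(\mathrm ds).
\end{align*}
Each end interval contributes at most $\eps$. On every other interval, $b-a\leq\zeta\min\{s,1-s\}$ for all $s\in[a,b]$. Thus
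\begin{align*}
\sum_{\text{pairs}}\E^{\PP_t}\{c\}&\leq2\eps+\frac\zeta4\int_{(0,1)}\min\{s,1-s\}\,\psi''(\mathrm ds)\\
&=2\eps+\frac\zeta4\big(\psi(0)+\psi(1)-2\psi(1/2)\big)\leq2\eps+\frac\zeta4\big(\Delta_t(x)+\Delta_t(y)\big).
\end{align*}
The quantities $2\E^{\PP_t}\{g\}$ telescope to $F_t(x)-F_t(y)$. Summing~\eqref{eq:piece} bounds the error of $\eta_{t,K}(x,y)$ by $(2688K^3\sqrt L+24K)\eps+3K\zeta(\Delta_t(x)+\Delta_t(y))$, which proves the claim.
\end{proof}

We can now state the policy. For each $K\leq\bar K$ with $q_{K-1}<t$, form the set
\begin{align*}
\mathcal S_{t,K}:=\{x\in\mathcal N:\ \eta_{t,K}(x,y)\leq2\Lambda2^{-K}\text{ for all }y\in\mathcal N\}.
\end{align*}
Take the largest $K\geq0$ for which $\mathcal N\cap\mathcal S_{t,1}\cap\dots\cap\mathcal S_{t,K}$ is defined and nonempty, and let $x_t$ be its first point. The policy uses $p$ but not $V$.

\begin{theorem}\label{thm:upper}
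Under Assumption~\ref{assum:main}, this policy satisfies $\Reg_T\leq C\sqrt{n_x}\,\bar K^6R$, where $R$ is given in~\eqref{eq:rate} and $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Since $\Delta_t\leq2$, failure of the event in Lemma~\ref{lem:estimate} contributes at most $2$ to the regret. Assume that the event holds. Let $K_t$ be the largest $K\leq\bar K$ for which $t$ is $K$-calm, or zero if there is none. We claim that
\begin{align}\label{eq:pointwise}
\Delta_t(x_t)\leq7\Lambda2^{-K_t}.
\end{align}
This is clear if $K_t=0$. Otherwise, pick $x^\circ\in\mathcal N$ with $\Delta_t(x^\circ)\leq2^{-\bar K}$. For $K\leq K_t$ and $y\in\mathcal N$, Lemma~\ref{lem:estimate} gives $\eta_{t,K}(x^\circ,y)\leq\Lambda2^{-K}+\frac32\Delta_t(x^\circ)\leq2\Lambda2^{-K}$. Hence $x^\circ$ lies in $\mathcal S_{t,1},\dots,\mathcal S_{t,K_t}$, and so $x_t\in\mathcal S_{t,K_t}$. Applying the lemma to $(x_t,x^\circ)$ gives $\frac12\Delta_t(x_t)\leq3\Lambda2^{-K_t}+\frac32\Delta_t(x^\circ)$. This proves~\eqref{eq:pointwise}.

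Let $Z_K$ be the number of rounds that are not $K$-calm. For fixed $k$, the left-hand sides of~\eqref{eq:calm} sum over $t$ to at most $q_kV$. Using $q_k\leq1+4^k/m$ and $2-1/D\geq1$, we get
\begin{align*}
Z_K\leq q_{K-1}+V\sum_{k=0}^{K-1}q_k2^{K-k/D}\leq1+\frac{4^K}{m}+V2^K\Big(\bar K+\frac{2^{K(2-1/D)}}{m}\Big).
\end{align*}
Put $\eps_*:=\max\{(mT)^{-1/2},(V/(mT))^\nu\}\leq1$ and $K_*:=\lfloor\log_2(1/\eps_*)\rfloor\leq\bar K$. A round with $K_t<K_*$ is not $(K_t+1)$-calm. Therefore
\begin{align*}
\sum_{t=1}^T2^{-K_t}&\leq T2^{-K_*}+\sum_{K=1}^{K_*}2^{1-K}Z_K\\
&\leq2T\eps_*+2+\frac{4}{m\eps_*}+2V\bar K^2+\frac{4V}{m\eps_*^{2-1/D}}\leq10T\eps_*+2+2V\bar K^2 .
\end{align*}
Finally, $\Lambda$ is at most an absolute constant times $\sqrt{n_x}\,\bar K^{7/2}$.
\end{proof}

We turn to lower bounds. It suffices to treat $\X=[-1,1]$, since a loss can ignore further coordinates. Let $0<\eps\leq1/2$. For a given loss, we call a family of distributions $(\QQ_\theta)_{|\theta|\leq\eps}$ \emph{$(\eps,\kappa,\Gamma)$-hard} if:
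\begin{itemize}
\item[(H1)] the Kullback--Leibler divergence between the laws of one observation under $\QQ_\theta$ and $\QQ_{-\theta}$ is at most $2\eps^2$;
\item[(H2)] when $|\theta|\geq\eps/4$, every $x\in\X$ with $x\theta\geq0$ is suboptimal under $\QQ_\theta$ by at least $\kappa\eps$;
\item[(H3)] $\W_p(\QQ_\theta,\QQ_{\theta'})\leq\Gamma|\theta-\theta'|$.
\end{itemize}
An observation is the sample itself, except in Theorem~\ref{thm:gradient}, where it is a fixed function of the sample.

\begin{lemma}\label{lem:testing}
Given an $(\eps,\kappa,\Gamma)$-hard family, every policy has $\Reg_T\geq\kappa T\eps/120$ on some sequence from the family that satisfies $\W_p(\PP_t,\PP_{t+1})\leq2\Gamma m\eps^3$ for all $t$. If $mT\eps^2\leq1$, the sequence can be taken constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:testing}.
\end{proof}

\begin{remark}\label{rem:joint}
Joint convexity cannot be weakened to convexity in $x$. For $f(x,w)=x\sin w$ and $\QQ_\theta$ Gaussian with mean $\theta$ and unit variance, the objective is $e^{-1/2}x\sin\theta$. This family is $(\eps,1/8,1)$-hard for every $p$. Lemma~\ref{lem:testing} then forces regret of order $T(V/(mT))^{1/3}$.
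\end{remark}

\begin{lemma}\label{lem:instance}
There is a constant $C$, depending only on $n_w$, with the following property. For each $p\in[1,\infty]$ and $0<\eps\leq1/2$, some piecewise affine loss satisfying Assumption~\ref{assum:main}(b) has an $(\eps,1/C,C\eps^{-1/D})$-hard family. If $n_w\neq2$, the family can be supported in the unit ball at the cost of dividing $\kappa$ by $\log_2^2(2/\eps)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:instance}.
\end{proof}

In this family, mass flows between two atoms along a long path on which the loss is almost affine in $x$. The density on the path never changes, so the flow can be detected only from the frequencies of the two atoms. The resulting lower bound holds even if the budget is spread evenly over time.

\begin{theorem}\label{thm:lower}
For all $n_w$, $p$, $m$, $T$, and $0\leq V\leq T$, there is a piecewise affine loss satisfying Assumption~\ref{assum:main}(b) for which every policy has $\Reg_T\geq R/C$ on some sequence with $\W_p(\PP_t,\PP_{t+1})\leq V/T$ for all $t$. The constant $C$ depends only on $n_w$. If $n_w\neq2$ and the distributions must be supported in the unit ball, the same holds with $R/(C\bar K^2)$.
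\end{theorem}
\begin{proof}
It is enough to obtain each of the four terms of $R$ separately. Lemmas~\ref{lem:testing} and~\ref{lem:instance} with $\eps=1/(2\sqrt{mT})$ give the term $\sqrt{T/m}$ on a constant sequence. For the last term, let $V>0$ and take $\eps=\min\{1/2,(V/(2CmT))^\nu\}$, with $C$ from Lemma~\ref{lem:instance}. The drift in each step is then at most $2Cm\eps^{3-1/D}\leq V/T$. We need this second value of $\eps$ only if it exceeds the first, so the logarithmic cost of bounded support is $O(\bar K^2)$.

For the other terms, take $f(x,w)=|x-w|$, using one coordinate of $w$. Point masses at $\pm V/(2T)$, with independent fair signs in each round, give average regret at least $V/2$. A constant point mass at $\pm1$, with a fair sign, gives average regret one in the first round.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} establish~\eqref{eq:rate}. One may ask whether a gradient method could replace the layered estimator. Call a policy \emph{gradient-based} if it observes each sample $w$ only through the map $x\mapsto\partial_xf(x,w)$ on $\X$. Such a policy may store these maps and evaluate them anywhere in $\X$, as often as it wishes. The class contains the projected version of the method of~\cite{shames}, with any windows and step sizes. It also contains time-weighted empirical risk minimization, because the map determines $f(\cdot,w)$ on $\X$ up to an additive constant.

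\begin{theorem}\label{thm:gradient}
Let $n_w\geq2$. For all $m$, $T$, and $0<V\leq T$, there is a piecewise affine loss satisfying Assumption~\ref{assum:main}(b) for which every gradient-based policy has
\begin{align*}
\Reg_T\geq\frac{T}{C}\left(\frac{V}{mT}\right)^{1/3}
\end{align*}
on some sequence with $\W_\infty(\PP_t,\PP_{t+1})\leq V/T$ for all $t$. Here, $C$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gradient}.
\end{proof}

For instance, take $n_w=2$, $p=\infty$, and $m=V=1$. On the loss of Theorem~\ref{thm:gradient}, gradient-based policies have worst-case regret of order at least $T^{2/3}$. On the same loss, Theorem~\ref{thm:upper} guarantees $T^{3/5}$ up to logarithmic factors.

\section{Illustrative Example}
Consider the newsvendor problem with equal overage and underage costs, so that $f(x,w)=|x-w|$, $\X=[-1,1]$, and $n_w=1$. Let $m=1$ and $0<V\leq T$. Here $\nu=p/(2p+1)$. In this special case, the rate holds without logarithms and is attained by the projected subgradient method.

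Put $\eps:=(V/T)^\nu$. Let $Q_t(u)$ be the projection onto $\X$ of the $u$-quantile of $\PP_t$. This point minimizes $F_t(x)-(2u-1)x$ over $\X$, and hence $\Delta_t(Q_t(u))\leq2|2u-1|$. Let $y_t$ be the average of $Q_t(u)$ over $|u-1/2|<\eps/2$. Convexity and H\"older's inequality give
\begin{align*}
\Delta_t(y_t)\leq2\eps,\qquad\sum_{t=1}^{T-1}|y_{t+1}-y_t|\leq\eps^{-1/p}V=T\eps^2 .
\end{align*}
Thus a nearly optimal decision moves slowly, even though the median itself may jump.

Let $x_{t+1}$ be the projection onto $\X$ of $x_t-\alpha\operatorname{sign}(x_t-w_t^{(1)})$. As in~\cite{zinkevich},
\begin{align*}
2\alpha\,\E\{F_t(x_t)-F_t(y_t)\}\leq\E\{|x_t-y_t|^2-|x_{t+1}-y_t|^2\}+\alpha^2 .
\end{align*}
Also, $|x_{t+1}-y_{t+1}|^2\leq|x_{t+1}-y_t|^2+4|y_{t+1}-y_t|$. Summing and choosing $\alpha=2\sqrt{1/T+\eps^2}$, we obtain
\begin{align*}
\Reg_T\leq2T\eps+\frac{2(1+T\eps^2)}{\alpha}+\frac{\alpha T}{2}\leq2\sqrt T+4T\left(\frac VT\right)^{p/(2p+1)}.
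\end{align*}
For $n_w=1$, the loss constructed in Appendix~\ref{app:instance} is $|x/8-w|$, a rescaling of the present one. The proof of Theorem~\ref{thm:lower} therefore matches this bound up to an absolute constant. With drift at most $\rho\leq1$ per round, the optimal long-run average regret is of order $\rho^{1/3}$ under $\W_1$, $\rho^{2/5}$ under $\W_2$, and $\rho^{1/2}$ under $\W_\infty$.

\section{Conclusions and Future Work}
We determined the minimax dynamic regret of jointly convex Lipschitz losses under Wasserstein drift of every order, up to logarithmic factors in fixed dimensions. The exponent depends on $n_w+1/(p-1)$. For $n_w\geq2$ and $p>1$, gradient information alone cannot attain it. Our policy enumerates a net and uses infima over chains, so we do not claim that it is computationally efficient. Finding an efficient version is a natural next step. It also remains to remove the logarithms and to settle the case of bounded supports in the plane.

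\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Since $g$ is $1$-Lipschitz, we may assume that $3\beta<1$. We will associate segments in the unit ball with steps at which $g$ rises quickly, show that these segments are separated, and compare volumes.

Let $A:=f(x^0,\cdot)$. Choose a joint subgradient $(\xi_i,b_i)$ of $f$ at $(x^0,w_i)$, so that $\|b_i\|\leq1$. Put $a_i:=\langle\xi_i,x^+-x^0\rangle$ and
\begin{align*}
B_i(w):=A(w)-A(w_i)-\langle b_i,w-w_i\rangle\geq0 .
\end{align*}
By~\eqref{eq:gc}, $f(x^\pm,\cdot)=A\pm g+c$. The subgradient inequalities at $(x^\pm,w)$ therefore give $B_i(w)\geq|g(w)-a_i|-c(w)$. Taking $w=w_i$ shows that $|g(w_i)-a_i|\leq c(w_i)$. Hence
\begin{align*}
B_i(w_j)\geq|g(w_j)-g(w_i)|-c(w_i)-c(w_j).
\end{align*}
Define $h_j:=g(w_j)-\sum_{i=1}^j[3\beta\delta_i+c(w_{i-1})+c(w_i)]$. The last inequality implies
\begin{align}\label{eq:bregman}
\min\{B_i(w_j),B_j(w_i)\}\geq h_j-h_i+3\beta\|w_j-w_i\|\qquad\text{for }i<j.
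\end{align}

Call $i\geq1$ a record if $J_i:=h_i-\max_{j<i}h_j$ is positive. For a record, $J_i\leq h_i-h_{i-1}\leq\delta_i$. The sum of $J_i$ over all records is at least $h_N-h_0$. Select a set $I$ of records as follows. Keep the first one. After keeping $i$, discard the subsequent records $j$ with $h_j<h_i+J_i$, keep the next record, and repeat. The increments discarded after $i$ telescope to less than $J_i$. Thus
\begin{align}\label{eq:records}
h_N-h_0\leq2\sum_{i\in I}J_i,\qquad h_j-h_i\geq\max\{J_i,J_j\}\quad\text{for }i<j\text{ in }I .
\end{align}

For $i\in I$, let $E_i:=B_{i-1}(w_i)$. By~\eqref{eq:bregman}, $E_i\geq J_i>0$. Also,
\begin{align*}
E_i\leq B_{i-1}(w_i)+B_i(w_{i-1})=\langle b_i-b_{i-1},w_i-w_{i-1}\rangle\leq\delta_i\|b_i-b_{i-1}\|.
\end{align*}
Consequently, the segment
\begin{align*}
\Sigma_i:=\{(1-\tau)b_i+\tau b_{i-1}:\ 0\leq\tau\leq J_i/(2E_i)\}
\end{align*}
lies in the unit ball and has length at least $J_i/(2\delta_i)$. For a point $b\in\Sigma_i$ with parameter $\tau\leq1/2$ and any $w$,
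\begin{align*}
A(w)-A(w_i)-\langle b,w-w_i\rangle=(1-\tau)B_i(w)+\tau\big(B_{i-1}(w)-E_i\big)\geq\tfrac12\big(B_i(w)-J_i\big).
\end{align*}
Take $w=w_j$ with $j\in I\setminus\{i\}$. By~\eqref{eq:bregman} and~\eqref{eq:records}, the right-hand side is at least $\frac32\beta\|w_j-w_i\|$. Adding the corresponding inequality for $b'\in\Sigma_j$ gives
\begin{align*}
\langle b'-b,w_j-w_i\rangle\geq3\beta\|w_j-w_i\|.
\end{align*}
We have $w_i\neq w_j$, because $g$ increases strictly along the records. Hence the segments $\Sigma_i$, $i\in I$, are at distance at least $3\beta$ from each other.

The cylinders of radius $3\beta/2$ with these segments as axes have disjoint interiors. They lie in the ball of radius $3/2$. (For $n_w=1$, the cylinders are the segments.) Let $\omega_n$ be the volume of the unit ball in $\R^n$, with $\omega_0=1$. Then
\begin{align*}
\sum_{i\in I}\frac{J_i}{2\delta_i}\,\omega_{n_w-1}(3\beta/2)^{n_w-1}\leq\omega_{n_w}(3/2)^{n_w}.
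\end{align*}
Since $\omega_n\leq2\omega_{n-1}$, we get $\sum_{i\in I}J_i/\delta_i\leq6\beta^{1-n_w}$. Finally, $J_i\leq\delta_i$ implies $J_i\leq\ell J_i/\delta_i+(\delta_i-\ell)_+$. Substituting in~\eqref{eq:records} yields
\begin{align*}
h_N-h_0\leq12\,\ell\beta^{1-n_w}+2\sum_{i=1}^N(\delta_i-\ell)_+,
\end{align*}
which is the assertion.

\section{Proof of Lemma~\ref{lem:surrogate}}\label{app:surrogate}
For $p=1$, take $G=g$. For $p>1$, put $\beta:=(\eps/\gamma)^{1/D}$, $\ell:=\gamma\beta^{n_w-1}$, and
\begin{align*}
\chi(w,w'):=3\beta\|w-w'\|+2(\|w-w'\|-\ell)_++2\min\{c(w),c(w')\}.
\end{align*}
Define
\begin{align*}
G(w):=\inf\Big\{g(w_0)+c(w_0)+\sum_{i=1}^N\chi(w_{i-1},w_i):\ N\geq0,\ w_0,\dots,w_N\in\R^{n_w},\ w_N=w\Big\}.
\end{align*}
This is an infimum of continuous functions of $w$, so it is Borel. The choice $N=0$ gives $G\leq g+c$.

For the lower bound, consider any chain with $N\geq1$. In each step, mark one endpoint at which $c$ is smallest. Delete the unmarked indices other than $0$ and $N$. No two consecutive indices are deleted, so each new step merges at most two old steps. If steps of lengths $\delta'$ and $\delta''$ merge into one of length $\delta$, then $(\delta-2\ell)_+\leq(\delta'-\ell)_++(\delta''-\ell)_+$. Distinct interior indices of the new chain were marked by distinct steps. Thus its curvature terms in Lemma~\ref{lem:chain} sum to at most
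\begin{align*}
c(w_0)+c(w_N)+2\sum_{i=1}^N\min\{c(w_{i-1}),c(w_i)\}.
\end{align*}
Applying that lemma to the new chain, with $2\ell$ in place of $\ell$, gives
\begin{align*}
g(w_N)-g(w_0)\leq24\gamma+c(w_0)+c(w_N)+\sum_{i=1}^N\chi(w_{i-1},w_i).
\end{align*}
Hence $G\geq g-c-24\gamma$.

Appending one step to a chain shows that $|G(w)-G(w')|\leq\chi(w,w')$. Now let $\delta:=\|w-w'\|$ have $L^p$ norm at most $r:=\eps/\beta$. Then $\E\{3\beta\delta\}\leq3\eps$ and $r/\ell=\beta^{D-n_w}$. For $p<\infty$,
\begin{align*}
\E\{(\delta-\ell)_+\}\leq\ell^{1-p}\,\E\{\delta^p\}\leq r(r/\ell)^{p-1}=r\beta=\eps .
\end{align*}
For $p=\infty$, we have $r=\ell$ and this expectation is zero. In both cases, $\E\{\chi(w,w')\}\leq5\eps+2\E\{c(w)\}$.

\section{Proof of Lemma~\ref{lem:testing}}\label{app:testing}
We use the inequality $\PP(A)+\QQ(A^c)\geq\frac12\exp(-\mathrm{KL}(\PP\|\QQ))$, valid for all distributions $\PP,\QQ$ and events $A$~\cite[Lemma~2.6]{tsybakov}.

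Suppose first that $mT\eps^2\leq1$. Take $\PP_t=\QQ_{\sigma\eps}$ for all $t$, where $\sigma$ is a fair sign. By (H1), the two possible laws of the observations have divergence at most $2$. Hence $x_t\sigma\geq0$ with probability at least $e^{-2}/4$ in each round, and (H2) gives the claim.

Otherwise, let $B:=\lceil1/(m\eps^2)\rceil\leq T$. Form $\lfloor T/B\rfloor$ consecutive blocks of $B$ rounds and give each an independent fair sign $\sigma$. In the $j$-th round of a block, set
\begin{align*}
\theta_t:=\sigma\eps\min\{j,B+1-j\}/B,\qquad\PP_t:=\QQ_{\theta_t}.
\end{align*}
Set $\theta_t=0$ after the last block. Then $|\theta_{t+1}-\theta_t|\leq2\eps/B\leq2m\eps^3$, so (H3) gives the drift bound. At least half the rounds of each block, and hence at least $T/4$ rounds, have $|\theta_t|\geq\eps/4$. Fix such a round and condition on the signs of the other blocks. The two possible laws of the past observations have divergence at most $2\eps^2m(B-1)\leq2$. Thus $x_t\theta_t\geq0$ with probability at least $e^{-2}/4$. By (H2), the regret averaged over the signs is at least $e^{-2}\kappa T\eps/16\geq\kappa T\eps/120$. Some choice of signs attains this value.

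\section{Proof of Lemma~\ref{lem:instance}}\label{app:instance}
Put $d:=n_w-1$. Let $\lambda$ be a positive integer such that $M:=\lambda^d\leq1/\eps$; it will be chosen at the end. In this appendix, $C$ denotes constants that depend only on $n_w$.

\paragraph{Points and affine functions.}
We first construct $z_1,\dots,z_M\in\R^d$ and affine functions $\phi_0,\dots,\phi_M$ such that, for $1\leq i\leq M$ and $0\leq j\leq M$,
\begin{align}\label{eq:affine}
\phi_{i-1}(z_i)=\phi_i(z_i),\qquad\phi_j(z_i)\leq\phi_i(z_i)-\frac{\operatorname{dist}(j,\{i-1,i\})}{M},
\end{align}
and such that $\sum_{i<M}\|z_{i+1}-z_i\|\leq C\lambda$. If $M=1$, take $z_1=0$ and $\phi_0=\phi_1=0$.

Otherwise, list the grid $\{0,\dots,\lambda-1\}^d$ as $v_1,\dots,v_M$, with consecutive points at distance one. For $1\leq k\leq d$ and $1\leq l<\lambda$, the \emph{wall} $H=(k,l)$ separates the points whose $k$-th coordinate is less than $l$ from the others. We assign positive numbers $\ell_H,s_H$ to the walls so that
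\begin{align}\label{eq:walls}
\sum_{H\text{ separates }v_i,v_j}s_H\ell_H\geq\frac{|i-j|}{M}\qquad\text{for all }i,j.
\end{align}
The $k$-th coordinate of $z_i$ is the sum of $\ell_{(k,l)}$ over all $l$ not exceeding the $k$-th coordinate of $v_i$. There are two choices, one for each assertion of the lemma.

For the first assertion, use the back-and-forth order. It visits the slices with first coordinate $0,1,\dots$ in turn and orders each slice recursively, alternately forwards and backwards. Put $\ell_{(k,l)}:=\lambda^{1-k}$ and $s_{(k,l)}:=2/\lambda$. Two grid neighbors in direction $k$ lie in consecutive blocks of $\lambda^{d-k}$ indices, so their indices differ by less than $2M\lambda^{-k}$. Summing along a shortest grid path proves~\eqref{eq:walls}. The order makes at most $\lambda^k$ steps in direction $k$, so the total length is at most $d\lambda$. In each direction, the numbers $s_H$ sum to at most $2$.

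For the second assertion, let $d\geq2$ and let $\lambda$ be a power of two. Use the Hilbert order, in which consecutive points are neighbors and every dyadic subcube occupies consecutive indices~\cite{butz}. The wall $(k,l)$ has rank $r$ if $2^r$ is the largest power of two dividing $l$. For such a wall, put $\ell_H:=(2^r/\lambda)^{d-1}$ and $s_H:=2^{d+r}/\lambda$. If the smallest dyadic cube containing $v_i\neq v_j$ has side $2^{r+1}$, then a wall $H$ of rank $r$ separates them, and $|i-j|/M\leq(2^{r+1}/\lambda)^d=s_H\ell_H$. This proves~\eqref{eq:walls}. A step across a wall of rank $r$ leaves a dyadic cube of side $2^r$, so there are at most $(\lambda/2^r)^d$ such steps. The total length is therefore at most $\sum_r\lambda/2^r\leq2\lambda$. Each direction has $\lambda/2^{r+1}$ walls of rank $r$. Hence, in each direction, both $\sum s_H$ and $\sum\ell_H$ are at most $C\log_2\lambda$.

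In either case, the walls in direction $k$ correspond to consecutive intervals of lengths $\ell_H$ on the $k$-th axis. Let $A_k$ be the continuously differentiable convex function with $A_k(0)=A_k'(0)=0$ and second derivative $2s_H/\ell_H$ on the interval of $H$. Let $A(z)$ be the sum of the $A_k$ applied to the coordinates of $z$. Taylor's formula with integral remainder, together with~\eqref{eq:walls}, gives
\begin{align}\label{eq:taylor}
A(z_i)-A(z_j)-\langle\nabla A(z_j),z_i-z_j\rangle\geq\sum_{H\text{ separates }v_i,v_j}s_H\ell_H\geq\frac{|i-j|}{M}.
\end{align}
Let $\phi_0$ and $\phi_M$ be the tangent planes of $A$ at $z_1$ and $z_M$. For $0<j<M$, the points $z_j$ and $z_{j+1}$ differ in one coordinate. Let $\phi_j$ be the sum of the secant of $A_k$ in that coordinate and the tangents in the others. Then $\phi_j=A$ at $z_j$ and $z_{j+1}$. Beyond either end of its interval, a secant lies below the tangent at that end. Thus $\phi_j(z_i)$ is at most the value at $z_i$ of one of the tangent planes at $z_j$ and $z_{j+1}$. Now~\eqref{eq:affine} follows from~\eqref{eq:taylor}. For the first choice, $\|\nabla\phi_j\|\leq C$. For the second, $\|\nabla\phi_j\|$ and $\|z_i\|$ are at most $C\log_2\lambda$.

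\paragraph{The loss.}
Write $w=(z,y)\in\R^d\times\R$ and set
\begin{align*}
f(x,w):=\max_{0\leq j\leq M}\big[a_jx+(-1)^jy+\phi_j(z)\big],\qquad a_j:=\frac{j}{4M}-\bar a .
\end{align*}
The number $\bar a\in[0,1/4]$ is chosen below. It does not affect which pieces attain the maximum. For $1\leq i\leq M$, \emph{gate} $i$ is the segment from $(z_i,(-1)^{i-1}/M)$ to $(z_i,(-1)^i/M)$. For $1\leq i<M$, \emph{corridor} $i$ is the segment from the end of gate $i$ to the start of gate $i+1$.

Let $|x|\leq2$ and $z=z_i$. For $j\notin\{i-1,i\}$, let $j^*\in\{i-1,i\}$ have the parity of $j$. Then $|j-j^*|\leq2\operatorname{dist}(j,\{i-1,i\})$, so $|(a_j-a_{j^*})x|\leq\operatorname{dist}(j,\{i-1,i\})/M$. By~\eqref{eq:affine}, piece $j^*$ is at least piece $j$. Hence, on gate $i$, the loss is the maximum of pieces $i-1$ and $i$. Since $2/M>|x|/(4M)$, piece $i-1$ is maximal at the start of the gate and piece $i$ is maximal at its end. Piece $i$ is thus maximal at both ends of corridor $i$, and therefore on all of it. We conclude that, for $x\in[-1,1]$,
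\begin{align}\label{eq:slopes}
\partial_xf(x,w)=\{a_i\}\text{ on corridor }i,\qquad\partial_xf(x,w)\subseteq[a_{i-1},a_i]\text{ on gate }i .
\end{align}
The slope is $a_0$ at the start $w_-$ of gate $1$, and $a_M$ at the end $w_+$ of gate $M$.

\paragraph{The distributions.}
Let $\pi:\R\to\R^{n_w}$ run from $w_-$ to $w_+$ through the gates and corridors. It crosses each gate at constant speed in time $\eps/8$. It crosses the corridors, if there are any, at a common constant speed in total time $1/2$. The traversal occupies an interval centered at zero and contained in $[-1/2,1/2]$, and $\pi$ is constant on either side. Let $U$ be uniform on $[-3/2,3/2]$ and let $\QQ_\theta$ be the law of $\pi(U+\theta)$. Then $\QQ_\theta$ is obtained from $\QQ_0$ by moving mass $\theta/3$ from $w_-$ to $w_+$.

The sample is a function of $U+\theta$ truncated to $[-1/2,1/2]$. This variable has atoms $(1\mp\theta)/3$ at the endpoints and density $1/3$ between them. Thus the divergence in (H1) is at most
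\begin{align*}
\frac{2\theta}{3}\ln\frac{1+\theta}{1-\theta}\leq\frac{4\theta^2}{3(1-\theta^2)}\leq2\eps^2 .
\end{align*}

Let $F^\theta$ be the objective under $\QQ_\theta$, and choose $\bar a$ so that $0\in\partial F^0(0)$. For $M=1$, symmetry allows $\bar a=1/8$, which gives $f=|x/8-y|$. The interiors of the gates have total probability $M\eps/24$, and $a_i-a_{i-1}=1/(4M)$. By~\eqref{eq:slopes}, all subgradients of $F^0$ on $[-1,1]$ have absolute value at most $\eps/96$. On this interval, $F^\theta(x)-F^0(x)$ equals $\theta x/12$ plus a constant. If $|\theta|\geq\eps/4$, all subgradients of $F^\theta$ therefore have the sign of $\theta$ and absolute value at least $\eps/96$. This proves (H2) with $\kappa=1/96$.

Coupling through the same $U$ and applying Minkowski's integral inequality gives (H3) with $\Gamma=\|\pi'\|_{L^p(\R)}$. The speed is at most $C\lambda$ in the corridors. In the gates, it is $16/(M\eps)$ for a total time of $M\eps/8$. Hence
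\begin{align*}
\Gamma\leq C\lambda+16(M\eps)^{1/p-1}.
\end{align*}
Let $\lambda$ be the largest power of two not exceeding $\eps^{-1/D}$. Then $2^{-d}\eps^{1-d/D}\leq M\eps\leq1$. The definition of $D$ gives $(1-d/D)(1-1/p)=1/D$, so $\Gamma\leq C\eps^{-1/D}$.

For the first assertion, dividing $f$ by a constant ensures Assumption~\ref{assum:main}(b). For the second, the supports already lie in the unit ball if $n_w=1$. If $n_w\geq3$, use the Hilbert order. The radius of the supports and the Lipschitz constant of $f$ are then at most $S:=C\log_2(2/\eps)$, where $C\geq1$. Divide the samples by $S$ and replace $f(x,w)$ with $f(x,Sw)/S^2$. This preserves (H1) and (H3) and divides $\kappa$ by $S^2$.

\section{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}
It suffices to treat $n_w=2$. Let $\eps:=\min\{1/8,(V/(256mT))^{1/3}\}$. Use the first construction of Appendix~\ref{app:instance}, now with $\lambda=M=\lfloor1/(4\eps)\rfloor$. Then $M\geq2$ and $1/8\leq M\eps\leq1/4$. The proofs of~\eqref{eq:slopes}, (H1), and (H2) required only $M\eps\leq1$, so they still apply.

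All corridors have length one. Each therefore has mass $\mu:=1/(6(M-1))\geq2\eps/3$ under $\QQ_\theta$. Define $\QQ'_\theta$ by replacing the mass of each corridor with two atoms, of mass $\mu/2+\theta/3$ at its start and $\mu/2-\theta/3$ at its end. By~\eqref{eq:slopes}, the observation of a gradient-based policy has the same law under $\QQ'_\theta$ as under $\QQ_\theta$. The two objectives differ on $\X$ by a constant. Hence the new family satisfies (H2), and it satisfies (H1) for these observations.

The new family can be transported entirely within the gates. The start and the end of gate $i$ carry masses $(r_i-\theta)/3$ and $(r_i'+\theta)/3$, where $r_i,r_i'\geq\eps$ do not depend on $\theta$. Let $\pi_i$ cross gate $i$ at constant speed during $[0,\eps/8]$ and be constant on either side. The restriction of $\QQ'_\theta$ to this gate is the image of one third of Lebesgue measure on $[-r_i,\eps/8+r_i']$ under $u\mapsto\pi_i(u+\theta)$. The speed of $\pi_i$ is at most $16/(M\eps)\leq128$. Coupling through the same $i$ and $u$ gives
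\begin{align*}
\W_\infty(\QQ'_\theta,\QQ'_{\theta'})\leq128|\theta-\theta'| .
\end{align*}
Divide $f$ by an absolute constant to ensure Assumption~\ref{assum:main}(b). Lemma~\ref{lem:testing} now gives a sequence with drift at most $256m\eps^3\leq V/T$ per round, on which the regret is at least an absolute constant times $T\eps$.

\end{document}
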